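\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\init}{{\rm init}}
\newcommand{\fin}{{\rm fin}}
\newcommand{\dd}{\,{\rm d}}

\title{Minimizing Spatial Attention under Isotropic Noise:\\ Hidden convexity and its sharp limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering the covariance of a Gauss--Markov process with minimal attention, in the sense of Brockett, is a bilinear problem for which no convex formulation was expected. We show that noise supplies one. For spatial attention, isotropic noise of intensity $q$ and horizon $T$, the problem is equivalent to an explicit convex program, and has a unique minimizer, whenever both endpoint covariances are at most $qTI$. This holds in every dimension and at any conditioning. The bound is sharp in the worst case. For every $s>1$, among endpoints that are at most $sqTI$, the minimizers can form a disconnected set, and the minimal attention is NP-hard to approximate within some constant factor. Under suitable hypotheses the convex formulation extends to anisotropic noise that shares the control channel, to a small weight on temporal attention, and to constant gains over long horizons.
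\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{B}{rockett} proposed to measure the cost of implementing a feedback law by how much the law varies with the state and with time, and he called this cost \emph{attention} \cite{Brockett}. Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{SEAG} developed the idea for the process
\[
{\rm d}X_t=A_tX_t\dd t+B\dd W_t .
\]
The gain $A_t$ has to move the covariance $\Sigma_t$ from $\Sigma_\init$ to $\Sigma_\fin$, at the cost
\begin{equation}\label{eq:J}
J_\alpha(A,\Sigma)=\alpha\int_0^T\tr(A_tA_t^\top)\dd t+(1-\alpha)\int_0^T\tr(\dot A_t\Sigma_t\dot A_t^\top)\dd t .
\end{equation}
The first integral is the \emph{spatial} attention and the second is the \emph{temporal} attention. They proved that minimizers exist, are smooth, and solve a two-point boundary value problem.

That analysis leaves open whether a solution of the boundary value problem is a minimizer, whether the minimizer is unique, and whether the minimal attention can be computed. For minimum-energy covariance steering, a change of variables makes the problem convex \cite{CGP}. For attention, such a change of variables was judged unlikely \cite[Sec.~I]{SEAG}. Nonconvexity and possible nonuniqueness are noted again in the subsequent work on noise-free steering by symmetric gains \cite{Shear,Iso}. The noise-free spatial problem also belongs to a family of covariance interpolation problems studied earlier by Ning \cite{Ning}.

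We show that a convex formulation does exist, and that it depends on the presence of noise. Let $BB^\top=qI$ with $q>0$. In terms of the precision $P=\Sigma^{-1}$, the functional \eqref{eq:J} is convex and the dynamics read
\begin{equation}\label{eq:key}
A^\top A=q\dot P+(A+qP)^\top(A+qP).
\end{equation}
Both sides are matrix-convex, and the trace of either side is the spatial attention rate. We may therefore bound both sides by one matrix $N$ and minimize its trace. The question is when both bounds are tight. Our results are as follows.
\begin{itemize}
\item[-] \emph{Hidden convexity.} For $\alpha=1$, both bounds are tight whenever $\Sigma_\init,\Sigma_\fin\preceq qTI$. The boundary value problem then has exactly one solution, which is the global minimizer. Every pair of endpoints falls in this regime once the horizon exceeds an explicit value (Theorem~\ref{thm:convex}).
\item[-] \emph{Sharpness.} If $qT$ is replaced by $sqT$ for any $s>1$, there are instances with disconnected sets of minimizers, and approximating the minimum within some constant factor is NP-hard (Theorem~\ref{thm:hard}).
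\item[-] \emph{Extensions.} Convexity persists for invertible anisotropic noise if the control enters through the noise channel. With isotropic noise it also persists for $\alpha$ close to $1$, and for constant gains over long horizons. In these last two cases the admissible range depends on the instance, and we do not claim that it is sharp (Theorem~\ref{thm:ext}).
\end{itemize}

Several ingredients are classical. The optimality certificate follows Mangasarian's sufficiency argument \cite{Mangasarian}. The matrix $-(A+qP)$ is the gain of the time-reversed diffusion \cite{Nelson}. The link with the Fisher--Rao metric is a form of Cheeger's construction \cite{Cheeger}. NP-hardness is known for other control design problems \cite{BT} and for quadratic optimization under orthogonality constraints \cite{LLY,Shu}. We need a version with bounded matrices and a constant gap, and we prove it here.

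\subsubsection*{Organization of this article}
Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and formulate the problems. Section~\ref{sec:main} states the two main theorems and proves the first. The second is proved in Sections~\ref{sec:FR}--\ref{sec:hard}. Section~\ref{sec:ext} treats the extensions, and Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:notation}
We write $\mathbb S^n$, $\mathbb S^n_{++}$ and $\mathbb A^n$ for the symmetric, positive definite and antisymmetric $n\times n$ matrices, and $\preceq$ for the Loewner order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Also, $\langle X,Y\rangle=\tr(X^\top Y)$ and $[X,Y]=XY-YX$. For matrices, $O(\cdot)$ refers to the operator norm. Constants denoted by $C$ never depend on the dimension.

The Fisher--Rao metric $\|E\|_\Gamma^2=\tr(\Gamma^{-1}E\Gamma^{-1}E)$ makes $\mathbb S^n_{++}$ a complete, simply connected manifold of nonpositive curvature. Its geodesics are the curves $Ze^{t\diag(a_i)}Z^\top$ with $Z$ invertible \cite[Ch.~6]{Bhatia}.

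The hardness proof uses two further results.
\begin{enumerate}
\item[(F1)] There is $\eta_0>0$ such that it is NP-hard to approximate the maximum cut of a cubic graph on $\nu$ vertices with additive error $\eta_0\nu$ \cite{BK}.
\item[(F2)] Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=g_1^\top$. By Selberg's theorem, the corresponding Cayley graphs of $SL_2(\mathbb Z/k)$ have a spectral gap that is uniform in $k$ \cite[Sec.~4.4]{Lubotzky}. Thus there is an absolute constant $C$ such that, in every orthogonal representation of $SL_2(\mathbb Z/k)$, every vector $x$ and its group average $\bar x$ satisfy $|x-\bar x|\le C(|g_1x-x|+|g_2x-x|)$.
\end{enumerate}

\section{Problem formulation}\label{sec:problem}
\begin{problem}[Minimum attention with isotropic noise]\label{p:att}
Given $q,T>0$, $\alpha\in(0,1]$ and $\Sigma_\init,\Sigma_\fin\in\mathbb S^n_{++}$, find the minimum $J_\alpha^\star$ of \eqref{eq:J} subject to
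\[
\dot\Sigma=A\Sigma+\Sigma A^\top+qI,\qquad \Sigma_0=\Sigma_\init,\qquad \Sigma_T=\Sigma_\fin .
\]
Here $\Sigma\in H^1$, and $A\in L^2$ if $\alpha=1$, while $A\in H^1$ otherwise.
\end{problem}

\begin{problem}[Convex relaxation]\label{p:cvx}
With the same data, minimize
\[
\int_0^T\Big(\alpha\tr N+(1-\alpha)\tr(\dot AP^{-1}\dot A^\top)\Big)\dd t
\]
over $A$ as above, $P\in H^1([0,T];\mathbb S^n_{++})$ and $N\in L^1([0,T];\mathbb S^n)$, subject to $P_0=\Sigma_\init^{-1}$, $P_T=\Sigma_\fin^{-1}$ and
\begin{equation}\label{eq:lmi}
N\succeq A^\top A,\qquad N\succeq q\dot P+(A+qP)^\top(A+qP).
\end{equation}
\end{problem}

The objective of Problem~\ref{p:cvx} is jointly convex, and Schur complements turn \eqref{eq:lmi} into two linear matrix inequalities. By \eqref{eq:key}, Problem~\ref{p:att} is obtained by requiring equality in both. We call the relaxation \emph{exact} if it has a unique solution and both inequalities are equalities at that solution. In that case $(A,P^{-1})$ is the unique minimizer of Problem~\ref{p:att}.

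In the proofs we take $q=T=1$ unless stated otherwise. This is achieved by measuring time in units of $T$ and covariances in units of $qT$. The cost $TJ_\alpha/\alpha$ then becomes
\begin{equation}\label{eq:JV}
\mathcal J(A,P)=\int_0^1\Big(\tr(AVA^\top)+\tau\tr(\dot AP^{-1}\dot A^\top)\Big)\dd t,
\end{equation}
with $V=I$ and $\tau=(1-\alpha)q/(\alpha T)$. General weights $V\in\mathbb S^n_{++}$ are needed only in Section~\ref{sec:ext}. For these, $\tr N$ is replaced by $\tr(VN)$ in the relaxation.

\section{Main results}\label{sec:main}
Define the \emph{spread} of the endpoints by
\[
\spr=\max\big\{\lambda_{\max}(\Sigma_\fin)-\lambda_{\min}(\Sigma_\init),\ \lambda_{\max}(\Sigma_\init)-\lambda_{\min}(\Sigma_\fin)\big\}.
\]
In statements about computation, the data are rational.

\begin{thm}[Hidden convexity]\label{thm:convex}
Let $\alpha=1$ and $\spr<qT$. The latter holds, in particular, if $\Sigma_\init,\Sigma_\fin\preceq qTI$. Then:
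\begin{enumerate}
\item[(i)] Problem~\ref{p:cvx} is exact. The first-order conditions of Problem~\ref{p:att} have exactly one solution, and it is the unique minimizer.
\item[(ii)] With $\rho=\max\{1,qT\|\Sigma_\init^{-1}\|,qT\|\Sigma_\fin^{-1}\|\}$, the number $TJ_1^\star$ can be computed with additive error $\varepsilon$ in time polynomial in the input length, $\rho$ and $1/\varepsilon$.
\end{enumerate}
\end{thm}

\begin{thm}[Sharpness]\label{thm:hard}
Let $\alpha=1$ and fix $q,T>0$. For every $s>1$ there are $c,\eta>0$ such that the following hold for the class of endpoints with
\[
c\,qTI\preceq\Sigma_\init,\Sigma_\fin\preceq s\,qTI .
\]
\begin{enumerate}
\item[(i)] In each even dimension $n=2d$, the class contains an instance whose set of minimizers is homeomorphic to the orthogonal group ${\rm O}(d)$. For $n=2$, that instance has exactly two minimizers.
\item[(ii)] It is NP-hard to approximate $TJ_1^\star$ on this class with additive error $\eta n$, or within a factor $1+\eta$.
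\end{enumerate}
\end{thm}

The parameter $\rho$ is bounded on the class in Theorem~\ref{thm:hard}, so the hardness is not caused by ill-conditioning. Part (i) needs no complexity assumption. Since ${\rm O}(d)$ is disconnected, the set of minimizers is not a continuous image of the solution set of any convex program.

\subsection{A certificate of global optimality}
Put
\[
\mathcal R(A,P)=\dot P+PA+A^\top P+P^2,\qquad \mathcal L_M(A,P)=\mathcal J(A,P)+\int_0^1\tr(M\mathcal R)\dd t .
\]
An \emph{extremal} is a smooth triple $(A,P,M)$, with $M$ symmetric and $P\succ0$ taking the prescribed endpoint values, such that $\mathcal R(A,P)=0$ and $\mathcal L_M$ is stationary at $(A,P)$ under variations that fix $P_0$ and $P_1$.

By \cite[Thms.~1 and 3--7]{SEAG}, Problem~\ref{p:att} has a minimizer, and every minimizer is smooth and has a smooth Lagrange multiplier $\Lambda$ for the Lyapunov equation. Since $\mathcal R=-P(\dot\Sigma-A\Sigma-\Sigma A^\top-I)P$, the solutions of those first-order conditions are exactly the extremals, through
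\[
\Sigma=P^{-1},\qquad \Lambda=-PMP .
\]
For $\tau=0$, stationarity means
\begin{equation}\label{eq:ext}
AV=-PM,\qquad \dot M=PD+DP,\qquad\text{where } D:=M-MV^{-1}M,
\end{equation}
or equivalently
\begin{equation}\label{eq:fonc}
AV=\Lambda\Sigma,\qquad -\dot\Lambda=\Lambda A+A^\top\Lambda .
\end{equation}
The matrix $D$ is unchanged when $M$ is replaced by $V-M$. Hence, for $\tau=0$, the \emph{time reversal}
\begin{equation}\label{eq:rev}
t\mapsto\big(-A_{1-t}-P_{1-t},\ P_{1-t},\ V-M_{1-t}\big)
\end{equation}
is an extremal for the exchanged endpoints.

\begin{lemma}[Certificate]\label{lem:cert}
Let $(\bar A,\bar P,M)$ be an extremal. For every $(A,P)=(\bar A+\delta A,\bar P+\delta P)$ with the same endpoints,
\begin{equation}\label{eq:quad}
\mathcal L_M(A,P)-\mathcal J(\bar A,\bar P)\ \ge\ \int_0^1\Big(\big\|(\delta A+\delta P\,MV^{-1})V^{1/2}\big\|_F^2+\tr(\delta P\,D\,\delta P)\Big)\dd t,
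\end{equation}
with equality if $\tau=0$. If $0\prec M_t\prec V$ for all $t$, then the relaxation is exact and its solution is $(\bar A,\bar P,\bar A^\top\bar A)$.
\end{lemma}

\begin{proof}
Expand $\mathcal L_M$ about its stationary point. The temporal term is convex, so it lies above its tangent. The other terms form a quadratic polynomial, whose quadratic part has the integrand
\[
\tr(\delta A\,V\delta A^\top)+2\tr(M\,\delta P\,\delta A)+\tr(M\,\delta P^2).
\]
Completing the square gives \eqref{eq:quad}.

The constraints \eqref{eq:lmi} say that $N-A^\top A\succeq0$ and $N-A^\top A-\mathcal R\succeq0$. Moreover,
\begin{equation}\label{eq:slack}
\tr(VN)=\tr(AVA^\top)+\tr(M\mathcal R)+\tr\big((V-M)(N-A^\top A)\big)+\tr\big(M(N-A^\top A-\mathcal R)\big).
\end{equation}
Suppose $0\prec M\prec V$. Then the relaxed cost is at least $\mathcal L_M(A,P)$, with equality only if both constraints are tight. Also $D\succ0$, so the right side of \eqref{eq:quad} is positive unless $\delta P=0$ and $\delta A=0$.
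\end{proof}

\subsection{Exactness of the convex program}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $(A,P,M)$ be any extremal, with $V=I$ and $\tau=0$. At least one exists.

\emph{Step 1: A rotating frame.}
By \eqref{eq:fonc}, $\dot A=AA^\top-A^\top A+\Lambda$ is symmetric. Hence $\Theta:=A-A^\top=[\Lambda,\Sigma]$ is constant. Set
\begin{equation}\label{eq:frame}
\Gamma_t=e^{(1-t)\Theta}\Sigma_te^{-(1-t)\Theta},\qquad L_t=e^{(1-t)\Theta}\Lambda_te^{-(1-t)\Theta}.
\end{equation}
Substituting $A=\Lambda\Sigma$ gives $\dot\Sigma-[\Theta,\Sigma]=2\Sigma\Lambda\Sigma+I$ and $\dot\Lambda-[\Theta,\Lambda]=-2\Lambda\Sigma\Lambda$. Therefore
\begin{equation}\label{eq:FR}
\dot\Gamma=2\Gamma L\Gamma+I,\qquad \dot L=-2L\Gamma L .
\end{equation}

\emph{Step 2: Bounds on the multiplier.}
Suppose that $v^\top L_1v\ge0$ for some unit vector $v$. Since $\dot L\preceq0$, we have $v^\top L_tv\ge0$ for all $t$. The function $\pi_t=v^\top\Gamma_t^{-1}v$ then satisfies
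\[
\dot\pi=-2v^\top Lv-|\Gamma^{-1}v|^2\le-\pi^2 .
\]
Since $\Gamma_t$ and $\Sigma_t$ have the same eigenvalues, it follows that
\begin{equation}\label{eq:contra}
\lambda_{\max}(\Sigma_\fin)\ge\frac1{\pi_1}\ge\frac1{\pi_0}+1\ge\lambda_{\min}(\Sigma_\init)+1 .
\end{equation}
This contradicts $\spr<1$, so $\Lambda_1=L_1\prec0$. By \eqref{eq:fonc}, each $\Lambda_t$ is congruent to $\Lambda_1$. Thus $M_t\succ0$ for all $t$. The same argument applied to the reversal \eqref{eq:rev} gives $I-M_t\succ0$. Lemma~\ref{lem:cert} therefore applies to every extremal, which proves (i).

\emph{Step 3: Computation.}
By \eqref{eq:FR}, the matrix $Q=\Gamma^{-1}$ satisfies $\ddot Q=\dot QQ^{-1}\dot Q+Q^3\succeq0$. Hence $\|P_t\|\le\rho$. Also $\|M_t\|\le1$ and $\|A_t\|\le\rho$. By the equations of motion, each of the first two time derivatives multiplies these bounds by at most $C\rho$.

Let $h=1/k$. Keep $P_0$ and $P_k$ at the endpoint precisions, and put
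\[
\mathcal R_j=(P_{j+1}-P_j)/h+P_jA_j+A_j^\top P_j+P_j^2,\qquad 0\le j<k .
\]
Consider the semidefinite program that minimizes $h\sum_j\tr N_j$ subject to
\[
N_j\succeq A_j^\top A_j,\qquad N_j\succeq A_j^\top A_j+\mathcal R_j,\qquad \|P_j\|\le2\rho,\qquad N_j\preceq C\rho^3I,
\]
where $C$ is a large absolute constant. The samples of the extremal at the times $jh$ have $\mathcal R_j=O(h\rho^3)$. Taking $N_j=A_j^\top A_j+\|\mathcal R_j\|I$ shows that the optimal value is at most $J_1^\star+Cnh\rho^3$.

Conversely, by \eqref{eq:slack}, the objective is at least $h\sum_j(\|A_j\|_F^2+\tr(M_{jh}\mathcal R_j))$. This function is convex, by the completion of squares in Lemma~\ref{lem:cert}. At the samples, its value is $J_1^\star+O(nh\rho^3)$ and its gradient in $A_j$ vanishes. Its gradient in $P_j$, for $0<j<k$, is
\[
M_{(j-1)h}-M_{jh}+h\dot M_{jh}=O(h^2\rho^2).
\]
As $\|P_j\|\le2\rho$, the optimal value is at least $J_1^\star-Cnh\rho^3$.

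The feasible set is bounded. It contains a ball of inverse polynomial radius about the point with $A_j=0$, $N_j=3\rho^2I$ and $P_j$ interpolated linearly. The ellipsoid method \cite{GLS}, with $k$ of order $n\rho^3/\varepsilon$, gives (ii).
\end{proof}

\begin{remark}[Commuting endpoints]
If the endpoints in Theorem~\ref{thm:convex} are diagonal, uniqueness forces the minimizer to be invariant under sign changes of the coordinates, hence diagonal. Each variance satisfies $\sigma\ddot\sigma=\dot\sigma^2-q^2$ and $|\dot\sigma|<q$. It is therefore a sine arc, $\sigma_t=(q/\omega)\sin(\omega t+\beta)$. Section~\ref{sec:plane} shows that optimality can fail when the arcs become hyperbolic.
\end{remark}

\section{Spatial attention and the Fisher--Rao action}\label{sec:FR}
In Sections~\ref{sec:FR}--\ref{sec:hard} we take $V=I$ and $\tau=0$, with no assumption on the spread. We first reduce Problem~\ref{p:att} to the choice of one antisymmetric matrix. For $X,Y\in\mathbb S^n_{++}$ let
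\begin{equation}\label{eq:G}
G(X,Y)=\min\Big\{\frac14\int_0^1\|\dot\Gamma-I\|_\Gamma^2\dd t\ :\ \Gamma_0=X,\ \Gamma_1=Y\Big\}.
\end{equation}

\begin{lemma}\label{lem:G}
The system \eqref{eq:FR} has exactly one solution with $\Gamma\succ0$, $\Gamma_0=X$ and $\Gamma_1=Y$. At this solution the derivative of the map $L_0\mapsto\Gamma_1$ is invertible. The solution depends smoothly on $(X,Y)$, and
\[
G=\int_0^1\tr\big((L\Gamma)^2\big)\dd t,\qquad \nabla_XG=-L_0,\qquad \nabla_YG=L_1 .
\]
\end{lemma}

\begin{proof}
The momentum for \eqref{eq:G} is $L=\frac12\Gamma^{-1}(\dot\Gamma-I)\Gamma^{-1}$. The Hamiltonian is
\begin{equation}\label{eq:H}
\mathcal H=\tr\big((L\Gamma)^2\big)+\tr L,
\end{equation}
and Hamilton's equations are \eqref{eq:FR}. Next,
\[
\|\dot\Gamma-I\|_\Gamma^2=\|\dot\Gamma\|_\Gamma^2+\tr\Gamma^{-2}+2\tfrac{\rm d}{{\rm d}t}\tr\Gamma^{-1}.
\]
Up to a boundary term, the action is thus a kinetic energy on a complete manifold plus a smooth nonnegative potential. So a minimizer exists.

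Along a geodesic $Ze^{t\diag(a_i)}Z^\top$, the potential $\tr\Gamma^{-2}$ equals $\sum_{i,j}((Z^\top Z)^{-1})_{ij}^2e^{-t(a_i+a_j)}$, which is convex in $t$. Since the curvature is nonpositive, the second variation of the action along a geodesic homotopy with variation field $E$ is at least $\frac12\int\|\nabla_tE\|_\Gamma^2\dd t$. Hence there is only one critical path, and no nonzero Jacobi field vanishes at both ends. The implicit function theorem and the first variation formula give the remaining claims.
\end{proof}

Along \eqref{eq:FR} we have $\frac{\rm d}{{\rm d}t}(L\Gamma)=L$. So $\Psi(X,Y):=[L_t,\Gamma_t]$ does not depend on $t$. For $E\in\mathbb A^n$, Lemma~\ref{lem:G} gives
\begin{equation}\label{eq:rot}
\tfrac{\rm d}{{\rm d}\epsilon}\Big|_{\epsilon=0}G(e^{\epsilon E}Xe^{-\epsilon E},Y)=-\langle E,\Psi(X,Y)\rangle .
\end{equation}
Define a function on $\mathbb A^n$ by
\[
F(\Theta)=\tfrac12\|\Theta\|_F^2+G(e^{\Theta}\Sigma_\init e^{-\Theta},\Sigma_\fin).
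\]
With $\Psi$ evaluated at the same arguments as $G$, its gradient is
\begin{equation}\label{eq:grad}
\nabla F(\Theta)=\Theta-\int_0^1e^{-t\Theta}\Psi e^{t\Theta}\dd t .
\end{equation}

\begin{lemma}[Reduction to a rotation]\label{lem:red}
We have $J_1^\star=\min F$. The map $A\mapsto A-A^\top$ is a homeomorphism from the optimal gains onto the minimizers of $F$. Every minimizer of $F$ satisfies $\Theta=\Psi$.
\end{lemma}

\begin{proof}
For an extremal, $\|A\|_F^2=\tr(A^2)+\frac12\|\Theta\|_F^2$ with $A=\Lambda\Sigma$ and $\Theta=A-A^\top$. By \eqref{eq:frame}, \eqref{eq:FR} and Lemma~\ref{lem:G}, its cost is $F(\Theta)$, it is determined continuously by $\Theta$, and $\Theta=\Psi$.

Conversely, take any $\Theta\in\mathbb A^n$ and the solution $(\Gamma,L)$ that defines $F(\Theta)$. Define $(\Sigma,\Lambda)$ by \eqref{eq:frame}. Then $\Sigma$ has the prescribed endpoints, and $\dot\Sigma-I=[\Theta,\Sigma]+2\Sigma\Lambda\Sigma$. Let $\Lambda'\in\mathbb S^n$ solve $\Lambda'\Sigma^2+\Sigma^2\Lambda'=\dot\Sigma-I$. The gain $A=\Lambda'\Sigma$ is feasible. With $\Theta'=A-A^\top$,
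\[
2\|A\|_F^2=\tr\big(\Lambda'(\dot\Sigma-I)\big)=\langle\Theta,\Theta'\rangle+2\tr(\Lambda'\Sigma\Lambda\Sigma).
\]
Consequently,
\[
\tr\big((\Lambda\Sigma)^2\big)+\tfrac12\|\Theta\|_F^2-\|A\|_F^2=\|\Sigma^{1/2}(\Lambda-\Lambda')\Sigma^{1/2}\|_F^2+\tfrac12\|\Theta-\Theta'\|_F^2 .
\]
Integrating gives $J_1^\star\le F(\Theta)$. If equality holds, then $A$ is optimal and $A-A^\top=\Theta$.
\end{proof}

\section{A planar example with broken symmetry}\label{sec:plane}
For a square matrix or a scalar $U$, write $\Xi(U)=\left(\begin{smallmatrix}0&-U^\top\\U&0\end{smallmatrix}\right)$. Consider the planar instance
\[
\Sigma_\init=\diag(x_1,x_2),\qquad\Sigma_\fin=\diag(y_1,y_2),\qquad p=(x_1,y_1,x_2,y_2).
\]
Put $f(\theta,p)=F(\Xi(\theta))=\theta^2+g(\theta,p)$ and $w(p)=\min_\theta f(\theta,p)$. The function $g$ is smooth, and it is even and $\pi$-periodic in $\theta$. By \eqref{eq:rot}, $\Psi=\Xi(\vartheta)$ with $\vartheta=-g_\theta/2$. Fix $s>1$.

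\begin{lemma}[The diagonal extremal need not be optimal]\label{lem:break}
There is a nonempty open set of $p\in(0,s)^4$ on which $x_1>x_2$, $y_1<y_2$ and $w(p)<f(0,p)$.
\end{lemma}

\begin{proof}
It suffices to find one such $p$. Choose $\omega>0$ with $\sinh\omega<s\omega$. For $\beta\ge0$ let
\[
\sigma_2(t)=\omega^{-1}\sinh(\omega t+\beta),\qquad\sigma_1(t)=\sigma_2(1-t).
\]
For small $\beta>0$, the endpoints of $\Sigma=\diag(\sigma_1,\sigma_2)$ have the required size and ordering. We have $\dot\sigma_i^2=1+\omega^2\sigma_i^2$. It follows that $P=\Sigma^{-1}$, $M=(I-\dot\Sigma)/2$ and $A=-PM$ form an extremal, with
\[
D=-\omega^2\Sigma^2/4 .
\]
This extremal has $\Theta=0$, so its cost is $f(0,p)$.

Let $z$ be smooth with compact support in $(0,1)$. Put $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $P^\epsilon=P+\epsilon zS$. The gain $-P^\epsilon M+E$ generates $P^\epsilon$ if and only if
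\[
P^\epsilon E+E^\top P^\epsilon=-\dot P^\epsilon+(P^\epsilon)^2M+M(P^\epsilon)^2-(P^\epsilon)^2 .
\]
The right side equals $-\epsilon(\dot z+\gamma z)S+O(\epsilon^2)$, where $\gamma=\frac12(\sigma_1^{-1}+\sigma_2^{-1})(\dot\sigma_1+\dot\sigma_2)$. Take the solution $E$ of least Frobenius norm. By the equality case of \eqref{eq:quad}, the cost changes by $\epsilon^2\mathcal I_\beta(z)+O(\epsilon^3)$, where
\[
\mathcal I_\beta(z)=\int_0^1\Big(\frac{(\dot z+\gamma z)^2}{\sigma_1^{-2}+\sigma_2^{-2}}-\frac{\omega^2}4(\sigma_1^2+\sigma_2^2)z^2\Big)\dd t .
\]

Now set $\beta=0$, and let $z_0$ solve $\dot z_0=-\gamma z_0$ on $(0,1)$ with $z_0(1/2)=1$. Since $\gamma$ has the sign of $t-1/2$, we have $0<z_0\le1$. Take a cutoff $0\le\zeta\le1$ that equals $1$ on $[2\delta,1-2\delta]$, vanishes outside $[\delta,1-\delta]$, and has $|\dot\zeta|\le2/\delta$. Let $z=\zeta z_0$. The first term of $\mathcal I_0(z)$ is $O(\delta)$, because $(\sigma_1^{-2}+\sigma_2^{-2})^{-1}\le C\min(t,1-t)^2$. The second term stays below a negative constant. So $\mathcal I_0(z)<0$ for small $\delta$. For this $z$, continuity gives $\mathcal I_\beta(z)<0$ for small $\beta>0$.
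\end{proof}

\begin{lemma}[A nondegenerate, coupled instance]\label{lem:gen}
The open set in Lemma~\ref{lem:break} contains a point $p$ with the following properties.
\begin{enumerate}
\item[(i)] The minimizers of $f(\cdot,p)$ are $\pm\theta_*$, with $\theta_*>0$ and $f_{\theta\theta}(\theta_*,p)>0$. The same holds near $p$, and there $\theta_*$ and $w$ are smooth.
\item[(ii)] There are coordinates $e_1\in\{x_1,y_1\}$ and $e_2\in\{x_2,y_2\}$ with $\partial_{e_1}\partial_{e_2}w(p)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Conservation of energy.}
The Hamiltonian \eqref{eq:H} is constant, and $\tr L=\frac{\rm d}{{\rm d}t}\tr(L\Gamma)$. Integrating over $[0,1]$ and using Lemma~\ref{lem:G} gives $\mathcal H=g+p\cdot\nabla_pg$.

The matrix $L_1$ has diagonal entries $g_{y_i}$, and its off-diagonal entry has square $\vartheta^2/(y_1-y_2)^2$. In an eigenbasis of $\Gamma_0$, the matrix $L_0$ has diagonal entries $-g_{x_i}$, and its off-diagonal entry has square $\vartheta^2/(x_1-x_2)^2$. Write $k_x=2x_1x_2/(x_1-x_2)^2$, and define $k_y$ in the same way. Evaluating $\mathcal H$ at both ends gives, for all $\theta$,
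\begin{equation}\label{eq:HJ}
g+p\cdot\nabla_pg=\sum_i(y_i^2g_{y_i}^2+g_{y_i})+\vartheta^2k_y=\sum_i(x_i^2g_{x_i}^2-g_{x_i})+\vartheta^2k_x .
\end{equation}
Suppose that $w$ is differentiable at $p$ and that $\theta$ is a minimizer. Then $\vartheta=\theta$, $g=w-\theta^2$ and $\nabla_pg=\nabla w$. Hence
\begin{equation}\label{eq:HJw}
\begin{split}
\theta^2(1+k_y)&=w+p\cdot\nabla w-\textstyle\sum_i(y_i^2w_{y_i}^2+w_{y_i}),\\
\theta^2(1+k_x)&=w+p\cdot\nabla w-\textstyle\sum_i(x_i^2w_{x_i}^2-w_{x_i}).
\end{split}
\end{equation}

\emph{Step 2: Property (i).}
The function $w$ is the minimum of a smooth family over $|\theta|\le\pi/2$, so it is locally semiconcave. By Alexandrov's theorem, we may choose $p$ at which $w$ has a second-order Taylor expansion. Equation \eqref{eq:HJw} determines $\theta^2$. The minimizers are therefore $\pm\theta_*$, and $\theta_*>0$ by Lemma~\ref{lem:break}.

For large $C$, the function $(\theta,\delta)\mapsto f(\theta,p+\delta)-\nabla w(p)\cdot\delta+C|\delta|^2$ has a local minimum at $(\theta_*,0)$. Suppose that $f_{\theta\theta}=0$ there. Then $\vartheta_\theta=1$, and positive semidefiniteness of the Hessian forces $\nabla_pg_\theta=0$. Differentiating \eqref{eq:HJ} in $\theta$ gives $-2\theta_*=2\theta_*k_y$, which is impossible. The statement about nearby points follows from compactness and the implicit function theorem.

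\emph{Step 3: Property (ii).}
Suppose that all four mixed derivatives vanish on a small box on which (i) holds. Then $w$ is a function of $(x_1,y_1)$ plus a function of $(x_2,y_2)$. The same is true of both right sides of \eqref{eq:HJw}.

Fix $y_1,y_2$, put $x_i=e^{\xi_i}$, and regard $u=\theta_*^2>0$ as a function of $(\xi_1,\xi_2)$. Note that $k_x=k(\xi_1-\xi_2)$ with $k(z)=1/(\cosh z-1)$. We obtain $\partial_1\partial_2u=0$ and $\partial_1\partial_2(uk_x)=0$. Together these give
\[
(\partial_1u-\partial_2u)k'+uk''=0 .
\]
Thus $u=\phi(\xi_1+\xi_2)\chi(\xi_1-\xi_2)$ for some positive function $\phi$, where $\chi=|k'|^{-1/2}$. The equation $\partial_1\partial_2u=0$ now reads $\phi''/\phi=\chi''/\chi$. So $\chi''/\chi$ is constant on an interval, and by analyticity on all of $(0,\infty)$. This contradicts $\chi(z)\sim z^{3/2}/2$ as $z\downarrow0$. Hence some point of the box also satisfies (ii).
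\end{proof}

\section{Hardness above the noise level}\label{sec:hard}
Fix $p,\theta_*,e_1,e_2$ as in Lemma~\ref{lem:gen}. Write $w_j$ and $w_{jk}$ for the derivatives of $w$ in $e_1,e_2$ at $p$. In dimension $n=2d$, consider the \emph{base instance}
\[
X^0=\diag(x_1I_d,x_2I_d),\qquad Y^0=\diag(y_1I_d,y_2I_d).
\]
It is invariant under ${\rm O}(d)\times{\rm O}(d)$. We show that its minimizers are indexed by ${\rm O}(d)$. We then show that a small perturbation of the endpoints makes the choice among them encode a maximum cut.

\subsection{Perturbation of the base instance}
Call a matrix-valued map \emph{tame} if it and its derivatives up to order three are bounded independently of $d$, with operator norms on both its arguments and its values.

\begin{lemma}\label{lem:tame}
There is $\delta>0$, independent of $d$, such that $\Gamma_t$ and $L_t$ are tame functions of $(X,Y)$, uniformly in $t$, on the $\delta$-neighborhood of $\{(RX^0R^\top,Y^0):R\in{\rm O}(2d)\}$.
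\end{lemma}

\begin{proof}
By the cosine--sine decomposition, after conjugation by an element of ${\rm O}(d)\times{\rm O}(d)$ we have
\begin{equation}\label{eq:CS}
RX^0R^\top=e^{\Xi(\psi)}X^0e^{-\Xi(\psi)},\qquad\psi=\diag(\psi_1,\dots,\psi_d).
\end{equation}
After reordering coordinates, the pair is a direct sum of planar pairs. By uniqueness, its solution of \eqref{eq:FR} is the direct sum of the planar solutions. These are smooth and periodic in $\psi_i$, so $\Gamma$, $\Gamma^{-1}$ and $L$ are bounded independently of $d$. The vector field \eqref{eq:FR} is a matrix polynomial. By Gr\"onwall's inequality, its flow is tame and keeps $\Gamma\succ0$ on a ball of fixed radius about these initial values.

The derivative of $L_0\mapsto\Gamma_1$ at the direct sum acts separately on each $2\times2$ block. On block $(i,j)$ it is a linear map $\mathcal T(\psi_i,\psi_j)$ of $\mathbb R^{2\times2}$, where $\mathcal T$ is smooth and periodic. Each $\mathcal T(\psi_i,\psi_j)$ is invertible, by Lemma~\ref{lem:G} applied to a sum of two planar pairs. Hence $\mathcal T^{-1}$ has an absolutely convergent Fourier series.

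Every linear map of $\mathbb C^{2\times2}$ is a combination of the sixteen maps that multiply on the left and on the right by matrix units. The inverse derivative is therefore an absolutely convergent combination of maps $E\mapsto Z_1EZ_2$, where $Z_1,Z_2$ are block-diagonal contractions and the coefficients do not depend on $d$. So it is bounded independently of $d$. The inverse function theorem, applied with these uniform bounds, gives a tame solution of the boundary value problem on a ball of fixed radius. By uniqueness, this is the solution in Lemma~\ref{lem:G}.
\end{proof}

Given $E_1,E_2\in\mathbb S^d$ and $E_3\in\mathbb R^{d\times d}$, define the \emph{perturbed instance} as follows. For $j=1,2$, add $\epsilon E_j$ to the block of $X^0$ or $Y^0$ that corresponds to the coordinate $e_j$. Then conjugate the initial covariance by $e^{\epsilon^2\Xi(E_3)}$. Let $F_\epsilon$ be the function $F$ for this instance.

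\begin{lemma}\label{lem:exp}
The minimizers of $F_0$ are the matrices $\theta_*\Xi(U)$ with $U\in{\rm O}(d)$. Moreover, if $\|E_j\|\le b$ for $j=1,2,3$, then for small $\epsilon$,
\begin{equation}\label{eq:exp}
\begin{split}
\min F_\epsilon={}&d\,w+\sum_{j=1}^2\Big(\epsilon w_j\tr E_j+\frac{\epsilon^2}2w_{jj}\|E_j\|_F^2\Big)\\
&+\epsilon^2\min_{U\in{\rm O}(d)}\Big(w_{12}\tr(E_1U^\top E_2U)-2\theta_*\langle E_3,U\rangle\Big)+O(\epsilon^3d).
\end{split}
\end{equation}
The range of $\epsilon$ and the implied constant depend only on $p$ and $b$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tame} and \eqref{eq:grad}, on sets where $\|\Theta\|$ is bounded, $\nabla F$ is a tame function of $\Theta$ and the endpoints, and $F$ is the trace of a tame function.

\emph{Step 1: Location of the minimizers.}
Let $\Theta$ minimize $F_\epsilon$. Conjugate the whole instance so that \eqref{eq:CS} holds for $R=e^\Theta$. Since $\Theta=\Psi$, Lemma~\ref{lem:tame} gives
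\[
\Theta=\Theta'+O(\epsilon),\qquad\Theta'=\Xi(\diag(\theta_i)),\qquad\theta_i=\vartheta(\psi_i,p).
\]
The numbers $\theta_i$ are uniformly bounded. From $\nabla F_\epsilon(\Theta)=0$ we get $\nabla F_0(\Theta')=O(\epsilon)$, that is, $f_\theta(\theta_i,p)=O(\epsilon)$ for every $i$.

Let $E\in\mathbb A^n$ be the matrix whose addition to $\Theta'$ changes $\theta_i$ to $\theta_*$. It has bounded norm and rank at most two, so its trace norm is bounded. Integrating the gradient along $E$ gives
\[
0\le F_\epsilon(\Theta+E)-F_\epsilon(\Theta)=f(\theta_*,p)-f(\theta_i,p)+O(\epsilon).
\]
For small $\epsilon$, this puts every $\theta_i$ near $\pm\theta_*$. Since these minima are nondegenerate and $f_\theta(\theta_i,p)=O(\epsilon)$, we get $\theta_i=\pm\theta_*+O(\epsilon)$. Undoing the conjugation,
\begin{equation}\label{eq:loc}
\Theta=\theta_*\Xi(U)+\epsilon\Delta,\qquad U\in{\rm O}(d),\qquad\|\Delta\|\le C .
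\end{equation}
For $\epsilon=0$, this and the symmetry of the base instance prove the first claim.

\emph{Step 2: Taylor expansion.}
Consider any $\Theta$ of the form \eqref{eq:loc}. By \eqref{eq:rot}, the rotation by $E_3$ contributes $-2\theta_*\epsilon^2\langle E_3,U\rangle+O(\epsilon^3d)$ to $F_\epsilon(\Theta)$. We may therefore set $E_3=0$. After conjugating by $\diag(I,U^\top)$, which replaces $E_2$ by $U^\top E_2U$, we may also assume $U=I$. Then
\[
F_\epsilon(\Theta)=d\,w+\epsilon\,T_1(E_1,E_2)+\epsilon^2\,T_2(\Delta,E_1,E_2)+O(\epsilon^3d),
\]
where $T_1$ is linear and $T_2$ is a quadratic form. The form $T_2$ is convex in $\Delta$, because $\theta_*\Xi(I)$ minimizes $F_0$.

We claim that $T_2$ is minimized over $\Delta$ at
\[
\Delta_*=\Xi(c_1E_1+c_2E_2),\qquad c_j=\partial_{e_j}\theta_* .
\]
The equation $\nabla_\Delta T_2(\Delta_*,E_1,E_2)=0$ is linear in $(E_1,E_2)$. It suffices to check it when only one $E_j$ is nonzero, and by symmetry we may take that matrix diagonal. The instance is then a direct sum of planar instances. By \eqref{eq:grad}, the direct sum of their positive minimizers is a critical point of $F_\epsilon$. Differentiating this fact in $\epsilon$ proves the claim.

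\emph{Step 3: The coefficients.}
For diagonal $E_1,E_2$, the planar expansion of $w$ gives
\[
T_1=\sum_jw_j\tr E_j,\qquad T_2(\Delta_*,E_1,E_2)=\frac12\sum_{j,k}w_{jk}\tr(E_jE_k).
\]
Both sides of each identity are invariant under simultaneous orthogonal conjugation of $E_1$ and $E_2$. So the terms that involve a single matrix agree in general. For the bilinear term, diagonalize $E_1$ and average over conjugation by diagonal sign matrices. This replaces $E_2$ by its diagonal part and changes neither side. The identities therefore hold for all $E_1,E_2$.

Evaluating at the minimizer \eqref{eq:loc} gives the lower bound in \eqref{eq:exp}. Choosing the best $U$ and $\Delta=\Delta_*$, which is bounded, gives the upper bound.
\end{proof}

\subsection{Encoding a maximum cut}
Take a cubic graph on $\{1,\dots,\nu\}$, with $\nu$ large. Let $\mathsf u$ be the least number of edges left uncut by a partition of its vertices into two parts. We encode $\mathsf u$ using matrices of bounded operator norm.

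Choose distinct primes $r_1,\dots,r_\nu\in[\nu^2,2\nu^2]$. Let $\Omega_i$ be the projective line over $\mathbb F_{r_i}$, and let $m=\sum_i(r_i+1)$, so that $\nu^3\le m\le3\nu^3$. The group $SL_2(\mathbb Z/r_1\cdots r_\nu)=\prod_iSL_2(\mathbb F_{r_i})$ permutes the disjoint union of the $\Omega_i$. Let $\Pi_1,\Pi_2$ be the $m\times m$ permutation matrices of $g_1,g_2$.

Define $\mathsf G\in\mathbb S^m$ blockwise. If $ij$ is an edge, its $(\Omega_i,\Omega_j)$ block has ones in the first $\nu^2$ diagonal positions. All other entries are zero, so $\|\mathsf G\|\le3$. A cut corresponds to a matrix $\mathsf D=\bigoplus_i(\pm I_{\Omega_i})$. Such a matrix commutes with $\Pi_1$ and $\Pi_2$, and
\begin{equation}\label{eq:cut}
\tfrac12\|\mathsf D\mathsf G+\mathsf G\mathsf D\|_F^2=4\nu^2\cdot\#\{\text{uncut edges}\}.
\end{equation}

Let $d=5m$, and divide $d\times d$ matrices into $m\times m$ blocks indexed by $a,b\in\{0,\dots,4\}$. For a parameter $\ell\ge1$, put
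\[
R_{01}=R_{02}=R_{03}=R_{04}=R_{12}=\ell I,\qquad R_{13}=\ell\Pi_1,\qquad R_{14}=\ell\Pi_2,
\]
and put $R_{ba}=-R_{ab}^\top$ for these seven pairs. Put $R_{23}=R_{32}=\mathsf G$, and let all other blocks be zero. Define
\[
\mathcal A(U)=\sum_{a\ne b}(a-b)^2\|\ell^4U_{ab}-R_{ab}\|_F^2,\qquad U\in{\rm O}(d).
\]

\begin{lemma}\label{lem:cut}
There is an absolute constant $C$ such that $|\min\mathcal A-4\nu^2\mathsf u|\le Cm(\ell^{-1}+\nu^{-1})$.
\end{lemma}

\begin{proof}
\emph{Step 1: Upper bound.}
Let $\mathsf D$ represent an optimal cut. Let $E\in\mathbb A^d$ have blocks $E_{ab}=\frac12(\mathsf DR_{ab}-R_{ba}^\top\mathsf D)$, and take $U=\diag(\mathsf D,\dots,\mathsf D)e^{E/\ell^4}$. For $a\ne b$,
\[
\ell^4U_{ab}-R_{ab}=-\tfrac12\mathsf D(\mathsf DR_{ab}+R_{ba}^\top\mathsf D)+O(\ell^{-2}).
\]
The main term vanishes unless $\{a,b\}=\{2,3\}$. By \eqref{eq:cut}, $\mathcal A(U)\le4\nu^2\mathsf u+Cm/\ell$.

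\emph{Step 2: Passing to the diagonal blocks.}
Now let $U$ be a minimizer. Step 1 gives $\mathcal A(U)\le Cm$. Hence $\|U_{ab}\|_F\le C\sqrt m/\ell^3$ for $a\ne b$. For $a<b$, set
\[
Z_{ab}=U_{aa}^\top R_{ab}+R_{ba}^\top U_{bb},\qquad Z'_{ab}=\ell^4(U_{aa}^\top U_{ab}+U_{ba}^\top U_{bb}).
\]
Orthogonality gives $Z'_{ab}=-\ell^4\sum_{c\ne a,b}U_{ca}^\top U_{cb}$, which has trace norm at most $Cm/\ell^2$. Since $\|Z_{ab}\|\le C\ell$, we have $|\langle Z_{ab},Z'_{ab}\rangle|\le Cm/\ell$. The blocks of $U$ are contractions, so
\[
\|Z_{ab}\|_F^2-Cm/\ell\le\|Z_{ab}-Z'_{ab}\|_F^2\le2\|\ell^4U_{ab}-R_{ab}\|_F^2+2\|\ell^4U_{ba}-R_{ba}\|_F^2 .
\]
Summing over the pairs,
\begin{equation}\label{eq:Z}
\mathcal A(U)\ge\frac12\sum_{a<b}\|Z_{ab}\|_F^2-Cm/\ell .
\end{equation}
In particular, $\|Z_{ab}\|_F\le C\sqrt m$ for all $a<b$.

Write $Q=U_{11}$, and let $\approx$ denote equality up to $C\sqrt m/\ell$ in Frobenius norm. The pairs $(0,a)$ give $U_{aa}\approx Q$ for $a\ge1$. The pair $(1,2)$ gives $Q^\top\approx Q$. The pairs $(1,3)$ and $(1,4)$ then give $Q\Pi_j\approx\Pi_jQ$ for $j=1,2$. Also $\|Q\|_F^2\ge m-Cm/\ell^6$.

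\emph{Step 3: Rounding to a cut.}
Let $\bar Q$ be the average of $Q$ under conjugation by the group. It is a contraction, and $\bar Q\approx Q$ by (F2). Averaging is an orthogonal projection, so $\|\bar Q\|_F^2\ge m-Cm/\ell^2$.

The group acts doubly transitively on each $\Omega_i$, and transitively on $\Omega_i\times\Omega_j$ for $i\ne j$. Hence $\bar Q$ is $\bigoplus_it_iI_{\Omega_i}$ plus a blockwise constant matrix, for some scalars $t_i$. It acts as $t_i\in[-1,1]$ on the $r_i$-dimensional space of vectors that are supported on $\Omega_i$ and sum to zero. It also preserves the complementary $\nu$-dimensional space of blockwise constant vectors.

Let $\mathsf D$ be the cut given by the signs of the $t_i$, with either sign if $t_i=0$. Then
\[
\langle Q,\mathsf D\rangle=\langle\bar Q,\mathsf D\rangle\ge\sum_ir_i|t_i|-\nu\ge\|\bar Q\|_F^2-2\nu .
\]
Since $\nu\le m/\nu^2$, this gives $\|Q-\mathsf D\|_F\le C\sqrt m(\ell^{-1}+\nu^{-1})$. The same bound, with a larger constant, holds for the distance from $Z_{23}$ to $\mathsf D\mathsf G+\mathsf G\mathsf D$. The lower bound now follows from \eqref{eq:Z} and \eqref{eq:cut}.
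\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $c$ be half the smallest coordinate of $p$. Part (i) follows from Lemmas~\ref{lem:red} and~\ref{lem:exp}, applied to the base instance.

For (ii), let $S=\diag(0,I_m,2I_m,3I_m,4I_m)$, and let $R$ be the matrix with blocks $R_{ab}$. Then
\[
\mathcal A(U)=2\ell^8\|S\|_F^2+\|[S,R]\|_F^2-2\ell^8\tr(SU^\top SU)-2\ell^4\langle[S,[S,R]],U\rangle .
\]
Apply Lemma~\ref{lem:exp} with
\[
E_1=S,\qquad E_2=-2\ell^8S/w_{12},\qquad E_3=\ell^4[S,[S,R]]/\theta_* .
\]
The norms of these matrices are bounded in terms of $p$ and $\ell$ only. Together with Lemmas~\ref{lem:red} and~\ref{lem:cut}, this gives
\begin{equation}\label{eq:final}
|J_1^\star-c_0-4\epsilon^2\nu^2\mathsf u|\le\epsilon^2\nu^3\big(C/\ell+C/\nu+C_\ell\,\epsilon\big).
\end{equation}
Here $c_0$ is a linear combination of $m$ and $\nu^3$ whose coefficients depend only on $p,\ell,\epsilon$.

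Fix $\ell$ large, and then $\epsilon$ small, so that the right side of \eqref{eq:final} is at most $\eta_0\epsilon^2\nu^3$ for all large $\nu$. Take $\epsilon$ small enough that the endpoint spectra also lie in a fixed compact subinterval of $(c,s)$.

It remains to make the instance rational. By Lemma~\ref{lem:tame}, a small change of size $\zeta$ in the endpoints, in operator norm, changes $J_1^\star$ by at most $C\zeta n$. Since $n=10m\le30\nu^3$, a fixed $\zeta$ makes this change at most $\eta_0\epsilon^2\nu^3$. It is therefore enough to use fixed rational approximations of the finitely many real constants, and a fixed Taylor polynomial for $e^{\epsilon^2\Xi(E_3)}$. The resulting instance is computable from the graph in polynomial time. In the same way, $c_0$ is computable with error $\eta_0\epsilon^2\nu^3$.

If $30\eta\le\eta_0\epsilon^2$, an estimate of $J_1^\star$ with error $\eta n$ now determines $\mathsf u$ with error $\eta_0\nu$. This task is NP-hard by (F1). Finally, $J_1^\star\le Cn$ on these instances, so the multiplicative statement follows after decreasing $\eta$.
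\end{proof}

\section{Anisotropic noise and temporal attention}\label{sec:ext}
The certificate of Lemma~\ref{lem:cert} applies beyond Theorem~\ref{thm:convex}. Part (iii) below concerns the constant-gain problem, which arises in \cite[Sec.~VI]{SEAG} as the limit $\alpha\downarrow0$.

\begin{thm}[Further exact relaxations]\label{thm:ext}
\leavevmode
\begin{enumerate}
\item[(i)] Let $B$ be invertible. Consider steering ${\rm d}X_t=B(K_tX_t\dd t+{\rm d}W_t)$ at the cost $\int_0^T\|K_t\|_F^2\dd t$. If $\Sigma_\init,\Sigma_\fin\preceq TBB^\top$, then minimizing $\int_0^T\tr N\dd t$ subject to the endpoint conditions on $P$ and to
\[
N\succeq K^\top K,\qquad N\succeq\dot P+(K+B^\top P)^\top(K+B^\top P)
\]
is an exact relaxation.
\item[(ii)] For every instance of Problem~\ref{p:att} with $\spr<qT$, there is $\alpha_0<1$ such that Problem~\ref{p:cvx} is exact for all $\alpha\in[\alpha_0,1]$.
\item[(iii)] For every $q>0$ and every pair of endpoints, there is $T_0$ such that the following holds for $T\ge T_0$. Problem~\ref{p:cvx}, with $A$ and $N$ restricted to be constant, is an exact relaxation of steering by a constant gain of least Frobenius norm.
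\end{enumerate}
In each case the optimal gain exists and is unique.
\end{thm}

\begin{proof}
(i) In the coordinates $B^{-1}X$, the noise is standard and the gain is $A=KB$. After rescaling, the cost is \eqref{eq:JV} with $V=(B^\top B)^{-1}$ and $\tau=0$, and we have $\spr<1$. Keep the endpoints fixed. Let $\mathcal V$ be the set of weights in $\mathbb S^n_{++}$ for which some extremal satisfies $0\prec M\prec V$. It contains $I$, by the proof of Theorem~\ref{thm:convex}. We show that it is open and closed, after which Lemma~\ref{lem:cert} gives the claim.

For openness, consider a solution of the linearized extremal equations with $\delta P_0=\delta P_1=0$. Testing the linearized stationarity condition with $(\delta A,\delta P)$ shows that the quadratic form in \eqref{eq:quad} vanishes. Hence $\delta A=0$ and $\delta P=0$, and then $\delta M=0$ by \eqref{eq:ext}. So the map $M_0\mapsto P_1$ has an invertible derivative, and the implicit function theorem applies.

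For closedness, let weights in $\mathcal V$ converge to $V\succ0$. Their extremals are minimizers, so their gains are bounded in $L^2$. Gr\"onwall's inequality then bounds $\Sigma$ and $P$ uniformly, and $M$ is bounded as well. By the equations of motion, a subsequence converges to an extremal with $0\preceq M\preceq V$.

Suppose that $M$ is singular at some time. By \eqref{eq:fonc}, there is then a solution of $\dot v=Av$ with $|v_0|=1$ and $\Lambda_tv_t=0$ for all $t$. Since $v^\top A=v^\top\Lambda\Sigma V^{-1}=0$, we have $|v_t|=1$. The function $\pi=v^\top Pv$ satisfies $\dot\pi=-|Pv|^2\le-\pi^2$, which gives the contradiction \eqref{eq:contra}. Time reversal shows that $V-M$ is also nonsingular. Thus $V\in\mathcal V$.

(ii) Let $(A^\tau,\Sigma^\tau)$ be a minimizer for the temporal weight $\tau$, with multiplier $\Lambda^\tau$ and transition matrix $\Phi^\tau$. Comparison with the smooth minimizer for $\tau=0$ gives
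\[
J_1^\star\le\|A^\tau\|_{L^2}^2\le\|A^\tau\|_{L^2}^2+\tau\int_0^1\tr(\dot A^\tau\Sigma^\tau\dot A^{\tau\top})\dd t\le J_1^\star+O(\tau).
\]
By \eqref{eq:quad}, applied to the spatial problem, $A^\tau\to A^0$ in $L^2$. Hence $\Phi^\tau$ and $\Sigma^\tau$ converge uniformly, and $\dot A^\tau$ is bounded in $L^2$. The first-order conditions \cite[Thm.~3]{SEAG} are
\[
-\dot\Lambda=\Lambda A+A^\top\Lambda-\tau\dot A^\top\dot A,\qquad\Lambda\Sigma=A-\tau\tfrac{\rm d}{{\rm d}t}(\dot A\Sigma),\qquad\dot A_0=\dot A_1=0 .
\]
They imply
\[
\Lambda^\tau_t=\Phi^\tau(1,t)^\top\Lambda_1^\tau\Phi^\tau(1,t)+O(\tau),\qquad\int_0^1\langle\Lambda^\tau\Sigma^\tau-A^\tau,E\rangle\dd t=O(\tau)
\]
for each fixed smooth $E$. Take $E_t=\Phi^0(1,t)^\top S\Phi^0(1,t)\Sigma^0_t$, with $S$ ranging over a basis of $\mathbb S^n$. This yields a linear system for $\Lambda_1^\tau$. Its matrix converges to an invertible Gram matrix, and the limiting system is solved by $\Lambda_1^0$. Therefore $\Lambda^\tau\to\Lambda^0$ uniformly. The strict bounds $0\prec M\prec I$ persist for small $\tau$, and Lemma~\ref{lem:cert} applies.

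(iii) Here we normalize $q=1$ but keep the horizon $T$. Write $Y=\Sigma_\fin$, and let $\mathcal C_T(A)$ be the terminal covariance under the constant gain $A$. Take a small closed ball of Hurwitz matrices about $A_\infty=-\frac12Y^{-1}$. On this ball, $\mathcal C_T$ converges in $C^1$ to the submersion $\mathcal C_\infty(A)=\int_0^\infty e^{tA}e^{tA^\top}\dd t$.

The matrix $A_\infty$ is the unique least-norm solution of $AY+YA^\top+I=0$. For large $T$, minimizers $A_T$ of $\|A\|_F^2$ in the ball, subject to $\mathcal C_T(A)=Y$, therefore exist and converge to $A_\infty$. Their Lagrange multipliers $S_T$ converge as well, and they satisfy
\[
A_T=-\int_0^TP_tM_t\dd t,\qquad M_t:=\Sigma_te^{(T-t)A_T^\top}S_Te^{(T-t)A_T}\Sigma_t .
\]
The limiting equation gives $S_T\to\frac12Y^{-3}$. By dominated convergence, $\bar M:=\int_0^TM_t\dd t\to\frac12I$. Thus $M_t\succ0$ and $\bar M\prec I$ for large $T$.

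The Lagrangian $\|A\|_F^2+\int_0^T\tr(M\mathcal R)\dd t$ is stationary at this solution. Its quadratic part,
\[
\tr\big((I-\bar M)\,\delta A^\top\delta A\big)+\int_0^T\tr\big(M(\delta A+\delta P)^\top(\delta A+\delta P)\big)\dd t,
\]
is positive definite. For a feasible point of the relaxation, $\tr N$ exceeds this Lagrangian by
\[
\tr\big((I-\bar M)(N-A^\top A)\big)+\int_0^T\tr\big(M(N-A^\top A-\mathcal R)\big)\dd t\ge0 .
\]
Exactness follows as in Lemma~\ref{lem:cert}.
\end{proof}

\section{Concluding remarks}\label{sec:end}
For spatial attention with isotropic noise, the covariance $qTI$ that the noise injects over the horizon marks a sharp boundary. When both endpoints lie below it, the first-order conditions of \cite{SEAG} are sufficient, and a convex program gives the global minimizer. When they may exceed it by any fixed factor, the controller can save attention by rotating the ensemble, and choosing the best rotation is as hard as finding a maximum cut.

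This is a worst-case boundary. An individual instance beyond it may still be easy, and Lemma~\ref{lem:cert} gives a sufficient test that can be applied to any computed extremal, for any $\alpha\in(0,1]$. We have not determined the boundary for a fixed $\alpha<1$, or for the cost \eqref{eq:J} with general anisotropic noise. It would also be of interest to know whether the hypothesis of Theorem~\ref{thm:convex} can be weakened to $\|\Sigma_\fin-\Sigma_\init\|<qT$.

\begin{thebibliography}{99}
\bibitem{Brockett} R. W. Brockett, ``Minimum attention control,'' in \emph{Proc. 36th IEEE Conf. Decision and Control}, 1997, pp. 2628--2632.
\bibitem{SEAG} R. Sabbagh, A. Eldesoukey, M. Abdelgalil, and T. T. Georgiou, ``Minimizing control attention: The linear Gauss-Markov paradigm,'' arXiv:2512.07046, 2025.
\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part II,'' \emph{IEEE Trans. Automat. Control}, vol. 61, no. 5, 2016.
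\bibitem{Shear} R. Sabbagh, A. Eldesoukey, M. Abdelgalil, and T. T. Georgiou, ``On the isospectral nature of minimum-shear covariance control,'' arXiv:2604.07608, 2026.
\bibitem{Iso} R. Sabbagh and T. T. Georgiou, ``Isospectral steering,'' arXiv:2604.23895, 2026.
\bibitem{Ning} L. Ning, ``Smooth interpolation of covariance matrices and brain network estimation,'' \emph{IEEE Trans. Automat. Control}, vol. 64, no. 8, 2019.
\bibitem{Mangasarian} O. L. Mangasarian, ``Sufficient conditions for the optimal control of nonlinear systems,'' \emph{SIAM J. Control}, vol. 4, pp. 139--152, 1966.
\bibitem{Nelson} E. Nelson, \emph{Dynamical Theories of Brownian Motion}. Princeton University Press, 1967.
\bibitem{Cheeger} J. Cheeger, ``Some examples of manifolds of nonnegative curvature,'' \emph{J. Differential Geom.}, vol. 8, pp. 623--628, 1973.
\bibitem{BT} V. Blondel and J. N. Tsitsiklis, ``NP-hardness of some linear control design problems,'' \emph{SIAM J. Control Optim.}, vol. 35, pp. 2118--2127, 1997.
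\bibitem{LLY} Z. Lai, L.-H. Lim, and K. Ye, ``Grassmannian optimization is NP-hard,'' arXiv:2406.19377, 2024.
\bibitem{Shu} K. Shu, ``The unbalanced Procrustes problem is NP-hard,'' arXiv:2612.01913, 2026.
\bibitem{Bhatia} R. Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{BK} P. Berman and M. Karpinski, ``On some tighter inapproximability results,'' in \emph{Proc. ICALP}, Lecture Notes in Computer Science, vol. 1644, 1999, pp. 200--209.
\bibitem{Lubotzky} A. Lubotzky, \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\end{document}
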